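\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Rg}{\mathcal{R}}

\begin{document}
\title{Connectivity Thresholds for Feasible Gradient Methods\\ in Networked Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted gradient methods solve linearly constrained problems over a network by exchanging gradients between neighbors, and they keep every iterate feasible. We ask which networks admit such a method. For $m$ generic constraints and $p$ decision variables per node, we prove that every $\lceil m/p\rceil^2$-connected network does, whatever its size. The weights may be indefinite. Applied with alternating sign, they give global linear convergence for smooth strongly convex losses. The bound is asymptotically tight as $m/p$ grows. It is exact when $m/p$ is an integer and $p$ is large, even against nonlinear and time-varying rules with unlimited memory. The proof rests on a sharp connectivity theorem for low-rank matrix completion, and it replaces the bound $m(m-1)/p$ that follows from known results on global rigidity. We discuss consequences for resource allocation, subspace projection and network localization.
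\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} networked systems have to improve an allocation of shared resources while that allocation is in use. It is then important that the constraints hold at every iteration. The center-free algorithm of Ho, Servi and Suri~\cite{HSS} and the weighted gradient method of Xiao and Boyd~\cite{XB} achieve this for a single budget, and only require each node to observe the gradients of its neighbors.

Ghadimi, Shames and Johansson~\cite{GSJ} formulate these methods for general constraints $Ax=b$ and accelerate them with a momentum term. Their starting point is a weight matrix $W$ that has the sparsity pattern of the network and satisfies $AW=0$ and $WA^\top=0$. They give examples based on the graph Laplacian and show how to optimize the weights. They leave aside a prior question: \emph{when there are several constraints, how well connected must the network be for a convergent method of this kind to exist at all?}

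Several lines of work touch on this question. Wu, Magn\'usson and Johansson~\cite{WMJ} maintain general coupling constraints by solving reallocation problems over neighborhoods, which takes additional messages. Similar matrix equations arise in distributed subspace projection, where the weights are sought numerically for a given network~\cite{BSB,RMBA}. In formation control, sparse matrices with a prescribed kernel have been identified with the stress matrices of rigidity theory~\cite{LWCFH}. The strongest connectivity result that we know for these is Vill\'anyi's theorem~\cite{Vil}, which settled a conjecture of Lov\'asz and Yemini~\cite{LY}; see~\cite{KLM,JJV} for related criteria. As we explain below, it yields suitable weights at connectivity $m(m-1)/p$, where $m$ is the number of constraints and $p$ the number of variables per node. This is far from the truth when $p$ is large. For $p=m$, for instance, any connected network will do.

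We obtain the following results. First, we give an exact criterion, valid for every $A$, for the existence of a convergent feasible gradient method. Whenever any continuous rule converges, so does a simple periodic linear one. Second, and this is the main result, we prove that connectivity $\lceil m/p\rceil^2$ suffices for generic $A$. The requirement thus depends only on the ratio $m/p$. The key step is a sharp theorem on completing a nonsymmetric low-rank matrix from a symmetric pattern of entries. Third, we construct networks on which no rule converges. They show that the threshold is $(1+O(p/m))(m/p)^2$ for $m\geq p$, and exactly $r^2$ when $m=rp$ with $r$ an integer and $p$ large. Finally, we apply the results to three problems in networked systems.

Section~\ref{sec:model} defines the class of methods, and Section~\ref{sec:background} collects the facts that we need from rigidity theory. Section~\ref{sec:method} presents the algorithm and the existence criterion. The connectivity bound is given in Section~\ref{sec:upper} and its tightness is studied in Section~\ref{sec:lower}. Sections~\ref{sec:applications} and~\ref{sec:conclusions} contain applications and conclusions. Proofs are deferred to the appendix.

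\section{Model and problem formulation}\label{sec:model}
Let $\G=(\V,\E)$ be an undirected graph with $n$ nodes, and let $\Nb_v$ be the set of neighbors of $v$. Node $v$ controls a vector $x_v\in\R^p$, and the network has to solve
\begin{align}\label{eq:problem}
\begin{array}{ll}
\mbox{minimize} & f(x)=\sum_{v\in\V}f_v(x_v)\\
\mbox{subject to} & Ax=\sum_{v\in\V}A_vx_v=b,
\end{array}
\end{align}
where $A_v\in\R^{m\times p}$. We write $N=np$ and assume that $A$ has rank $m<N$. The setting of~\cite{GSJ} is $p=1$.

\begin{assumption}\label{ass:loss}
The losses are twice continuously differentiable, and $lI\preceq\nabla^2f_v\preceq uI$ for known constants $0<l\leq u$.
\end{assumption}

Let $\Rg$ be the range of $A^\top$. A feasible point $x$ is the optimizer $x^\star$ exactly when $\nabla f(x)\in\Rg$. The nodes start from a feasible $x(0)$. At time $t$, each node observes its own block and its neighbors' blocks of $g(t)=\nabla f(x(t))$.

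\begin{definition}\label{def:rule}
A \emph{feasible gradient rule} is an iteration
\begin{align*}
x(t+1)=x(t)+\phi_t\big(g(0),\dots,g(t)\big)
\end{align*}
given by continuous maps $\phi_t$ with the following properties.
\begin{itemize}
\item[(i)] Block $v$ of $\phi_t$ depends only on the blocks of its arguments indexed by $\Nb_v\cup\{v\}$.
\item[(ii)] $A\phi_t=0$ for all values of the arguments.
\item[(iii)] $\phi_t(g,\dots,g)=0$ for all $g\in\Rg$.
\end{itemize}
The rule is \emph{convergent} if $x(t)\to x^\star$ for all losses that satisfy Assumption~\ref{ass:loss}.
\end{definition}

Property (ii) keeps the iterates feasible whatever gradients are reported. Property (iii) says that a network which starts at the optimum stays there. The maps may depend on $\G$, $A$, $l$, $u$ and $x(0)$ in any way.

A graph is \emph{$k$-connected} if it has more than $k$ nodes and remains connected when fewer than $k$ nodes are removed. A collection of matrices or vectors is \emph{generic} if its entries are algebraically independent over the rationals. This holds with probability one when the entries have a joint density. Our object of study is $k^\star(m,p)$, the least $k\geq1$ such that every $k$-connected network with $np>m$ has a convergent feasible gradient rule for every generic $A$.

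\section{Background on weight matrices and rigidity}\label{sec:background}
Call $W\in\R^{N\times N}$ \emph{local} if its $p\times p$ blocks $W_{vw}$ vanish unless $v$ and $w$ are equal or adjacent. The \emph{weight matrices} form the linear space
\begin{align*}
\W=\{W \mbox{ local}\;\vert\; AW=0,\ WA^\top=0\}.
\end{align*}
For $W\in\W$ and $x(-1)=x(0)$, the multi-step method of~\cite{GSJ},
\begin{align}\label{eq:hb}
x(t+1)=x(t)-\alpha Wg(t)+\beta\big(x(t)-x(t-1)\big),
\end{align}
is a feasible gradient rule. It never moves if $g(0)\in\ker W$. One therefore needs $\ker W=\Rg$, or equivalently $\operatorname{rank}W=N-m$.

\begin{example}\label{ex:square}
Let $p=m$, let the blocks $A_v$ be invertible, and put $D=\operatorname{diag}(A_v)$. If $\G$ is connected and has Laplacian $\mathcal L$, then $W=D^{-1}(\mathcal L\otimes I)D^{-\top}$ is a symmetric weight matrix of rank $N-m$.
\end{example}

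\begin{example}\label{ex:ring}
Consider a ring with $p=1$ and two budgets, $A_v=(1,\pi_v)^\top$, where the numbers $\pi_v$ are distinct. The symmetric matrix defined by
\begin{align*}
g^\top Wg=\sum_v\frac{(g_{v+1}-g_v)^2}{\pi_{v+1}-\pi_v}
\end{align*}
is local. We have $Wg=0$ exactly when all slopes $(g_{v+1}-g_v)/(\pi_{v+1}-\pi_v)$ agree, so $\ker W=\Rg$. However, $W$ is indefinite as soon as $\pi$ has two ascents and two descents around the ring.
\end{example}

Let $\pi_v\in\R^d$ be generic points. A \emph{stress matrix} is a symmetric weight matrix for $p=1$ and the columns $A_v=(1,\pi_v^\top)^\top$. The graph is \emph{globally rigid} in $\R^d$ if the edge lengths determine the points in $\R^d$ up to an isometry. We use three published facts, for graphs with $n\geq d+2$.
\begin{itemize}
\item[(R1)] $\G$ is globally rigid in $\R^d$ if and only if it has a stress matrix of rank $n-d-1$~\cite{Con,GHT}.
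\item[(R2)] A globally rigid graph is infinitesimally rigid at generic points, so its stress matrices form a space of dimension $|\E|-dn+\binom{d+1}{2}$~\cite{AR}.
\item[(R3)] Every $d(d+1)$-connected graph is globally rigid in $\R^d$~\cite{Vil}. The case $d=1$ is classical.
\end{itemize}
In our notation they read as follows.

\begin{lemma}\label{lem:scalar}
Let $p=1$ and $m\geq2$, let $\G$ be $m(m-1)$-connected, and let $A$ be generic. Then
\begin{itemize}
\item[(i)] there is a symmetric weight matrix of rank $n-m$;
\item[(ii)] a matrix of the form $A^\top Y+Y^\top A$ that vanishes on the diagonal and on the edges is zero.
\end{itemize}
\end{lemma}

For $p>1$, one can regard each variable as a node. This gives the graph $\G[K_p]$, in which every node of $\G$ is replaced by a clique of size $p$ and every edge by a complete bipartite graph. It is $kp$-connected when $\G$ is $k$-connected. Hence Lemma~\ref{lem:scalar} applies when $k\geq m(m-1)/p$, which is the bound quoted in the introduction.

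\section{An alternating weighted gradient method}\label{sec:method}
Example~\ref{ex:ring} shows that we must be prepared to work with indefinite weights. Throughout this section, $A$ need not be generic.

\subsection{The method and its convergence}
For $W\in\W$, consider the pair of steps
\begin{align}\label{eq:alt}
\begin{split}
x(2j+1)&=x(2j)-\alpha Wg(2j),\\
x(2j+2)&=x(2j)+\alpha W^\top\big(g(2j+1)-g(2j)\big).
\end{split}
\end{align}
This is a feasible gradient rule, because $W^\top\in\W$. For symmetric $W$ it reduces to
\begin{align*}
x(t+1)=x(t)-(-1)^t\alpha W\nabla f(x(t)).
\end{align*}
Step-sizes of both signs are classical for indefinite linear systems, and have recently been used for saddle-point problems~\cite{SA}. Here the first step probes the curvature of $f$, and the two steps together make a descent step.

\begin{theorem}\label{thm:alt}
Let $W_1,\dots,W_s\in\W$ have norm at most one and satisfy $\bigcap_i\ker W_i=\Rg$. Let $\sigma^2>0$ be the smallest eigenvalue of $\sum_iW_i^\top W_i$ on $\ker A$. Apply \eqref{eq:alt} with $\alpha=1/u$, using $W_1,\dots,W_s$ in cyclic order. Under Assumption~\ref{ass:loss}, the iterates converge linearly to $x^\star$ from every feasible $x(0)$, and
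\begin{align*}
f(x(2sj))-f(x^\star)\leq\left(1-\Big(\frac{l\sigma}{us}\Big)^2\right)^{j}\big(f(x(0))-f(x^\star)\big).
\end{align*}
\end{theorem}

Definition~\ref{def:rule} allows far more than linear iterations. The next result shows that this freedom does not enlarge the class of solvable problems.

\begin{theorem}\label{thm:criterion}
A convergent feasible gradient rule exists if and only if
\begin{align}\label{eq:criterion}
\bigcap_{W\in\W}\ker W=\Rg.
\end{align}
\end{theorem}

The necessity of \eqref{eq:criterion} does not follow by linearization, since a rule may be nonsmooth or vanish to high order on $\Rg$. We derive it from Holmgren's uniqueness theorem.

\subsection{The role of momentum}
For quadratic losses, Polyak's tuning~\cite{Pol} can be applied to pairs of steps.

\begin{proposition}\label{prop:momentum}
Let $f$ be quadratic with Hessian $H$, and let $W\in\W$ be symmetric of rank $N-m$. Let $\underline\lambda$ and $\overline\lambda$ be the smallest and largest magnitudes of the nonzero eigenvalues of $WH$. Add $\beta(x(2j)-x(2j-2))$ to the second line of \eqref{eq:alt}, with $x(-2)=x(0)$, and choose
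\begin{align*}
\alpha=\frac{2}{\overline\lambda+\underline\lambda},\qquad \beta=q^2,\qquad q=\frac{\overline\lambda-\underline\lambda}{\overline\lambda+\underline\lambda}.
\end{align*}
Then $\limsup_j\|x(2j)-x^\star\|^{1/j}\leq q$.
\end{proposition}

Momentum cannot, however, replace the change of sign. The following is a version, for nonsymmetric weights, of the obstruction by separating quadrics studied by Connelly and Gortler~\cite{CG}.

\begin{proposition}\label{prop:constant}
Let $m\geq2p$, and let $\G$ be the complete bipartite graph $K_{k,k}$ with $2kp>m$. For each $A$ in a nonempty open set there are strongly convex quadratic losses such that \eqref{eq:hb} is not asymptotically stable on the feasible set for any $W\in\W$ and any real $\alpha$ and $\beta$.
\end{proposition}

Since $K_{k,k}$ is $k$-connected, no amount of connectivity makes \eqref{eq:hb} work for all generic constraints.

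\section{A connectivity condition for the existence of weights}\label{sec:upper}
We now state the main result.

\begin{theorem}\label{thm:main}
Let $\G$ be $\lceil m/p\rceil^2$-connected and let $A$ be generic. Then there is a symmetric weight matrix of rank $N-m$. Consequently, Theorem~\ref{thm:alt} applies with $s=1$.
\end{theorem}

Finding the weights only requires linear algebra. The symmetric elements of $\W$ are the solutions of a linear system, and almost every solution has the largest possible rank.

To see the idea of the proof, let $m=rp$. Suppose first that the constraints split into $p$ groups of $r$, where group $i$ involves only the $i$th variable of each node. Lemma~\ref{lem:scalar} gives weights for each group. The difficulty is to show that these weights survive when the groups are coupled by a perturbation of $A$. The obstructions come from pairs of distinct groups, and the next theorem removes them.

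\begin{theorem}\label{thm:completion}
Let $r\geq2$, let $\G$ be $r^2$-connected, and let $a_v,b_v\in\R^r$, $v\in\V$, be generic. Suppose that $y_v,z_v\in\R^r$ are such that the entries
\begin{align}\label{eq:X}
X_{vw}=a_v^\top y_w+z_v^\top b_w
\end{align}
vanish whenever $v$ and $w$ are equal or adjacent. Then $X=0$.
\end{theorem}

The matrices \eqref{eq:X} form the tangent space at $[a_v^\top b_w]$ to the matrices of rank $r$. In the language of~\cite{SC}, the theorem says that a generic matrix of rank $r$ is locally completable from its diagonal and its entries on the edges of an $r^2$-connected graph.

The proof uses Vill\'anyi's method of adding the nodes of a minimal counterexample in random order~\cite{Vil}. In his argument a favorable node removes one degree of freedom. To reach $r^2$ we show that it removes two, which requires a different notion of a favorable node. Connectivity conditions for arbitrary patterns of entries are studied in~\cite{GJJV}.

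\begin{remark}
The constant $r^2$ in Theorem~\ref{thm:completion} is optimal. Take the network $\G_k$ of the next section with $k=r^2-1$. On each of its $2k$ cliques, choose a matrix $M$ and put $y_v=Mb_v$ and $z_v=-M^\top a_v$. The links impose $2k^2$ equations on these $2kr^2$ parameters. At least $2k>r^2$ dimensions remain, while $X=0$ forces all the matrices $M$ to agree.
\end{remark}

\section{Tightness analysis}\label{sec:lower}
Our hard instances follow the construction of Lov\'asz and Yemini~\cite{LY}. Start from $K_{k,k}$ and replace each vertex by a clique of at least $\max\{k,m\}$ nodes. Replace each edge by a single \emph{link} between the two cliques, so that no two links share a node. Call the result $\G_k$. Removing fewer than $k$ nodes leaves every clique nonempty and destroys fewer than $k$ links. Since $K_{k,k}$ is $k$-edge-connected, $\G_k$ is $k$-connected.

A count of degrees of freedom would only exclude symmetric weights. We prove the stronger fact that every weight matrix vanishes on every link.

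\begin{theorem}\label{thm:lower}
Let $r=\lfloor m/p\rfloor\geq2$ and let $A$ be generic. The network $\G_k$ has no convergent feasible gradient rule if
\begin{itemize}
\item[(i)] $k=r(r-1)-1$, or
\item[(ii)] $k=r^2-1$ and $p\geq4r^4$.
\end{itemize}
\end{theorem}

Together with Lemma~\ref{lem:scalar} and Theorems~\ref{thm:alt} and~\ref{thm:main}, this gives the following description of the threshold.

\begin{corollary}\label{cor:threshold}
For all $m$ and $p$,
\begin{align*}
\Big\lfloor\frac mp\Big\rfloor\Big(\Big\lfloor\frac mp\Big\rfloor-1\Big)\;\leq\; k^\star(m,p)\;\leq\;\Big\lceil\frac mp\Big\rceil^2.
\end{align*}
Both bounds are attained for every integer ratio $r\geq2$:
\begin{align*}
k^\star(r,1)=r(r-1),\qquad k^\star(rp,p)=r^2\quad\mbox{for } p\geq4r^4.
\end{align*}
\end{corollary}

In particular, the least connectivity that suffices for all problems with $m\leq rp$ is exactly $r^2$.

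\begin{remark}
The lower bounds concern the information model of~\cite{XB,GSJ}, in which only gradients are observed. They do not apply to methods that exchange multipliers or other auxiliary variables.
\end{remark}

\section{Applications}\label{sec:applications}
We now interpret the results for three classes of problems.

\subsection{Resource allocation with several budgets}
Suppose that each node runs $p$ activities and that each activity draws on all of $m$ shared resources, with generic consumption coefficients. By Corollary~\ref{cor:threshold}, the required connectivity is about the square of the number of nodes whose activities it takes to span the resource space. For $m=60$ and $p=20$, every $9$-connected network has a convergent center-free method, and some $5$-connected networks have none. Lemma~\ref{lem:scalar} alone would ask for connectivity $177$.

\subsection{Distributed subspace projection}
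Let node $v$ hold a measurement $c_v\in\R^p$. The task is to project $c$ onto a known signal subspace $\Rg$ of dimension $m$~\cite{BSB,RMBA}. Averaging is the case in which $\Rg$ consists of the constant vectors. If $A$ is generic and $\G$ is $\lceil m/p\rceil^2$-connected, then the matrix $W$ of Theorem~\ref{thm:main} is symmetric with kernel $\Rg$. The orthogonal projection onto $\Rg$ is therefore
\begin{align*}
\prod_{\lambda}\big(I-W/\lambda\big),
\end{align*}
where $\lambda$ runs over the distinct nonzero eigenvalues of $W$. Thus connectivity alone guarantees the existence of an exact graph filter for the projection.

\subsection{Network localization}
Suppose that each node carries $p$ ranging devices at generic positions in $\R^d$. Distances are measured between all devices on the same node or on adjacent nodes. The positions are determined up to an isometry exactly when $\G[K_p]$ is globally rigid.

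\begin{proposition}\label{prop:rigid}
If $\G$ is $\lceil(d+1)/p\rceil^2$-connected, then $\G[K_p]$ is globally rigid in $\R^d$. If $d+1=rp$ for an integer $r$ with $2\leq r<p$, then the connectivity $r^2$ cannot be lowered.
\end{proposition}

With two devices per node in three dimensions, for example, $4$-connectivity suffices, whereas (R3) requires $6$.

\section{Conclusions}\label{sec:conclusions}
We have characterized the problems that a network can solve by feasible gradient exchanges, and shown that for generic constraints the required connectivity grows as $(m/p)^2$. The threshold is determined exactly for $p=1$, and for integer ratios $m/p$ when $p$ is large. In the other cases our bounds may differ by $O(m/p)$, and the exact value remains open. The convergence factor in Theorem~\ref{thm:alt} depends on the conditioning of the weights, and we have not bounded this conditioning in terms of the network.

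\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:scalar}}
Write $A_v=s_v(1,\pi_v^\top)^\top$ and $D=\operatorname{diag}(s_v)$. The points $\pi_v\in\R^{m-1}$ are generic, and $W$ is a symmetric weight matrix exactly when $DWD$ is a stress matrix for them. Since $n\geq m+1$, part (i) follows from (R1) and (R3).

The symmetric local matrices form a space of dimension $|\E|+n$. By (R2), the map $W\mapsto AW$ on this space has rank $mn-\binom m2$. A matrix $Y$ is orthogonal to its range exactly when $A^\top Y+Y^\top A$ vanishes on the diagonal and the edges. These $Y$ thus form a space of dimension $\binom m2$. It contains the matrices $\Omega A$ with $\Omega$ skew-symmetric, and so consists of them. For these, $A^\top Y+Y^\top A=0$.

\subsection{Proof of Theorem~\ref{thm:alt}}
Consider one pair of steps $x\to x'\to x''$, with gradients $g,g',g''$. Let $\bar H$ be the average of $\nabla^2f$ over the segment from $x$ to $x'$. Then $lI\preceq\bar H\preceq uI$ and $g'-g=-\alpha\bar HWg$. Hence
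\begin{align*}
x''=x-Bg,\qquad B=\alpha^2W^\top\bar HW,\qquad 0\preceq B\preceq I/u.
\end{align*}
Since $\nabla f$ is $u$-Lipschitz,
\begin{align}\label{eq:descent}
f(x'')\leq f(x)-g^\top Bg+\frac u2\|Bg\|^2\leq f(x)-\frac12g^\top Bg\leq f(x)-\frac{l}{2u^2}\|Wg\|^2,
\end{align}
and $\|g''-g\|\leq u\|Bg\|\leq\|Wg\|$.

Now consider a cycle that starts at a feasible point $x$, and let $g_i$ be the gradient at the start of its $i$th pair. The last estimate gives
\begin{align*}
\|W_ig_1\|\leq\|W_ig_i\|+\|g_i-g_1\|\leq\sum_{j\leq i}\|W_jg_j\|.
\end{align*}
Let $\Pi$ be the orthogonal projection onto $\ker A$. By the Cauchy--Schwarz inequality, and by strong convexity of $f$ on the feasible set,
\begin{align*}
s^2\sum_j\|W_jg_j\|^2\geq\sum_i\|W_ig_1\|^2\geq\sigma^2\|\Pi g_1\|^2\geq2l\sigma^2\big(f(x)-f(x^\star)\big).
\end{align*}
Summing \eqref{eq:descent} over the cycle gives the stated bound. By strong convexity, $x(2sj)\to x^\star$ linearly. The iterates within a cycle are Lipschitz functions of its starting point that fix $x^\star$, so they converge linearly too.

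\subsection{Proof of Theorem~\ref{thm:criterion}}
If \eqref{eq:criterion} holds, apply Theorem~\ref{thm:alt} to a normalized basis of $\W$. For the converse, suppose that $Wz=0$ for all $W\in\W$ and some $z\notin\Rg$. Fix a feasible gradient rule and a time $t$, and put $\phi(g)=\phi_t(g,\dots,g)$. We show that $\phi(z)=0$.

Let $\mathcal J$ be the space of local matrices $J$ with $AJ=0$. If $J\in\mathcal J$ and $JA^\top=0$, then $J\in\W$ and so $Jz=0$. The linear map $J\mapsto Jz$ therefore factors through $J\mapsto JA^\top$. In other words, there are matrices $T_1,\dots,T_m$ such that
\begin{align}\label{eq:factor}
Jz=\sum_{i=1}^mT_iJA^\top e_i\qquad\mbox{for all } J\in\mathcal J.
\end{align}
Define $\psi(\tau,\mu)=\phi(\tau z+A^\top\mu)$ on $\R\times\R^m$. Any mollification of $\phi$ retains properties (i) and (ii) of Definition~\ref{def:rule}, so its Jacobian lies in $\mathcal J$ at every point. The mollifications converge to $\phi$ locally uniformly. By \eqref{eq:factor}, $\psi$ therefore satisfies
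\begin{align}\label{eq:pde}
\Big(I\,\partial_\tau-\sum_iT_i\,\partial_{\mu_i}\Big)\psi=0
\end{align}
in the sense of distributions.

By property (iii), $\psi(0,\cdot)=0$. Let $\psi_+$ equal $\psi$ for $\tau>0$ and zero otherwise. Then $\psi_+$ also solves \eqref{eq:pde}. To see this, multiply $\psi$ by $\chi(\tau/\varepsilon)$, where $\chi$ is a smooth step from $0$ to $1$ on $[0,1]$. The resulting error $\varepsilon^{-1}\chi'(\tau/\varepsilon)\psi$ tends to zero locally in $L^1$, since $\psi$ is continuous and vanishes at $\tau=0$.

Multiplying \eqref{eq:pde} by the adjugate shows that each component of $\psi_+$ is annihilated by the scalar operator $\det(I\partial_\tau-\sum_iT_i\partial_{\mu_i})$. This operator is homogeneous of order $N$ with constant coefficients, and the coefficient of $\partial_\tau^N$ is one. The hyperplanes $\{\tau=\mathrm{const}\}$ are thus non-characteristic.

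We use Holmgren's theorem in the following form~\cite[Theorem~8.6.8]{Hor}. Let $U_1\subset U_2$ be open convex sets such that every characteristic hyperplane that meets $U_2$ also meets $U_1$. Then a distributional solution in $U_2$ that vanishes in $U_1$ vanishes in $U_2$. Take $U_1=\{\tau<0\}$ and let $U_2$ be the whole space. Only hyperplanes $\{\tau=\mathrm{const}\}$ can miss $U_1$, so $\psi_+=0$. In particular, $\phi(z)=\psi(1,0)=0$.

Finally, let $f(x)=z^\top x+\frac l2\|x-x(0)\|^2$. By induction, $g(t)=z$ and $x(t)=x(0)$ for all $t$. This point is not optimal, since $z\notin\Rg$.

\subsection{Proof of Proposition~\ref{prop:momentum}}
The errors $e_j=x(2j)-x^\star$ lie in $\ker A$ and satisfy
\begin{align*}
e_{j+1}=\big((1+\beta)I-\alpha^2(WH)^2\big)e_j-\beta e_{j-1}.
\end{align*}
The matrix $WH$ is similar to the symmetric matrix $H^{1/2}WH^{1/2}$ and has range $\ker A$. Hence $\ker A$ is spanned by eigenvectors with real nonzero eigenvalues $\lambda$. For each of them, $1-q\leq\alpha|\lambda|\leq1+q$, and so $|1+\beta-\alpha^2\lambda^2|\leq2q$. Both roots of $\zeta^2-(1+\beta-\alpha^2\lambda^2)\zeta+q^2$ then have modulus $q$.

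\subsection{Proof of Proposition~\ref{prop:constant}}
Let $\V_1$ and $\V_2$ be the two sides of the graph, and let $Q=\operatorname{diag}(I_p,-I_{m-p})$. Put $H_v=A_v^\top QA_v$ on $\V_1$ and $H_v=-A_v^\top QA_v$ on $\V_2$. Since $m\geq2p$, the matrices $A$ of rank $m$ for which all $H_v$ are positive definite form a nonempty open set. Take quadratic losses with Hessian $H=\operatorname{diag}(H_v)$.

Let $W\in\W$ and $c=\sum_{v\in\V_1,w\in\V_2}\operatorname{tr}(QA_wW_{wv}A_v^\top)$. The equations $AW=0$ and $WA^\top=0$ give, respectively,
\begin{align*}
\sum_{v\in\V_1}\operatorname{tr}(W_{vv}H_v)+c=0,\qquad-\sum_{w\in\V_2}\operatorname{tr}(W_{ww}H_w)+c=0.
\end{align*}
Hence $\operatorname{tr}(WH)=0$. The range of $WH$ lies in $\ker A$, so its restriction to $\ker A$ has an eigenvalue $\lambda$ with $\operatorname{Re}(\alpha\lambda)\leq0$.

Suppose that both roots of $\zeta^2-(1+\beta-\alpha\lambda)\zeta+\beta$ lie in the open unit disc. Their product is real, so they can be written as $\rho_1e^{\mathrm i\theta}$ and $\rho_2e^{-\mathrm i\theta}$ with $\rho_1,\rho_2\in(-1,1)$. Then
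\begin{align*}
\operatorname{Re}(\alpha\lambda)=1+\rho_1\rho_2-(\rho_1+\rho_2)\cos\theta\geq1+\rho_1\rho_2-|\rho_1+\rho_2|>0,
\end{align*}
which is a contradiction.

\subsection{Proof of Theorem~\ref{thm:main}}
Let $r=\lceil m/p\rceil$. We first treat the case $m=rp$. Example~\ref{ex:square} covers $r=1$, so let $r\geq2$.

Let $\Psi_A$ be the map $W\mapsto AW$ on symmetric local matrices. A matrix $Y\in\R^{m\times N}$ is orthogonal to its range exactly when $X=A^\top Y+Y^\top A$ vanishes on the blocks of equal or adjacent nodes. This holds for $Y=\Omega A$ with $\Omega$ skew-symmetric. Hence
\begin{align}\label{eq:rank}
\operatorname{rank}\Psi_A\leq mN-\binom m2
\end{align}
for every $A$ of rank $m$.

Order the $N$ variables so that the first variables of all nodes come first, then the second variables, and so on. Consider
\begin{align*}
A^0=\operatorname{diag}\big(A^{(1)},\dots,A^{(p)}\big),
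\end{align*}
where the matrices $A^{(i)}\in\R^{r\times n}$ are jointly generic. Let $Y$ be orthogonal to the range of $\Psi_{A^0}$, and partition it into blocks $Y^{(ij)}\in\R^{r\times n}$. Each of the $n\times n$ matrices
\begin{align*}
X^{(ij)}=A^{(i)\top}Y^{(ij)}+Y^{(ji)\top}A^{(j)}
\end{align*}
vanishes on the diagonal and on the edges of $\G$. It is zero by Theorem~\ref{thm:completion} if $i\neq j$, and by Lemma~\ref{lem:scalar}(ii) if $i=j$. So $A^{0\top}Y+Y^\top A^0=0$. It follows that $Y$ vanishes on $\ker A^0$, so that $Y=\Omega A^0$, and then that $\Omega$ is skew-symmetric. Thus \eqref{eq:rank} is an equality at $A^0$. Moreover, by Lemma~\ref{lem:scalar}(i), $\ker\Psi_{A^0}$ contains a block-diagonal matrix of rank $p(n-r)=N-m$.

Choose a minor of $\Psi_A$ of size $mN-\binom m2$ that is nonzero at $A^0$. By \eqref{eq:rank} and Cramer's rule, there are matrices $W_i(A)$, rational in $A$ with rational coefficients, that form a basis of $\ker\Psi_A$ whenever this minor is nonzero and $A$ has rank $m$. Some minor of size $N-m$ of $\sum_i\theta_iW_i(A)$ is nonzero at $A^0$ for some $\theta$. It is therefore a nonzero rational function of $(A,\theta)$, and for generic $A$ it is a nonzero polynomial in $\theta$. This proves the theorem for $m=rp$.

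It remains to pass from $m+1$ constraints to $m$ constraints on the same network, where $m+1\leq rp<N$. Let $A\in\R^{m\times N}$ be generic. Appending a generic row gives a symmetric $W'\in\W$ of rank $N-m-1>0$. Choose $c\in\R^N$ so that $(A,c)$ is generic and $c^\top W'c\neq0$. Appending the row $c^\top$ instead gives a symmetric $W\in\W$ with kernel $\Rg+\R c$. Regard $W$ and $W'$ as quadratic forms on $\R^N/\Rg$. The kernel of $W$ is then spanned by $c$, so the derivative of $\det(W+\tau W')$ at $\tau=0$ is a nonzero multiple of $c^\top W'c$. Hence $W+\tau W'$ has rank $N-m$ for small $\tau\neq0$.

\subsection{Proof of Theorem~\ref{thm:completion}}
We work over the field generated by the entries of the vectors $a_v$ and $b_v$, which does not affect ranks. For $S\subseteq\V$, let $\F(S)$ be the space of families $(y_v,z_v)_{v\in S}$ such that $X_{vw}=0$ for all equal or adjacent $v,w\in S$. We use two consequences of genericity.
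\begin{itemize}
\item $\F(S)$ has a basis whose entries are rational functions of the data $(a_w,b_w)_{w\in S}$ alone.
\item The field automorphism that exchanges every $a_v$ with $b_v$, followed by the exchange of $y$ and $z$, maps $\F(\V)$ to itself. This uses the symmetry of the pattern.
\end{itemize}

Suppose that the theorem fails. Take a counterexample with the fewest nodes, and among these one with the most edges. Then $\G$ is not complete. Moreover, any set $T$ such that $X$ vanishes on $T\times T$ for all elements of $\F(\V)$ is a clique, since missing edges could otherwise be added.

\emph{Step 1: flat sets.} Call $T\subseteq\V$ \emph{flat} if for every element of $\F(\V)$ there are matrices $M$ and $M'$ with
\begin{align*}
y_w=Mb_w,\qquad z_w=M'a_w\qquad\mbox{for all } w\in T.
\end{align*}
In that case $X_{vw}=a_v^\top(M+M'^\top)b_w$ on $T\times T$. We record three facts.
\begin{itemize}
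\item[(F1)] If two flat sets share $r$ nodes, their union is flat. Indeed, any $r$ nodes determine $M$ and $M'$.
\item[(F2)] If two cliques share $r$ nodes, their union is a clique. On a clique with at least $r$ nodes, the equations $a_v^\top y_w=-z_v^\top b_w$ for $r$ fixed nodes $v$ express $y_w$ linearly in $b_w$. In the same way, $z_v$ is linear in $a_v$. So each clique is flat with $M+M'^\top=0$. By (F1) the same holds on the union, and $X$ vanishes there.
\item[(F3)] A flat set with at least $r^2$ nodes is a clique. The diagonal equations make $M+M'^\top$ orthogonal to the matrices $a_wb_w^\top$, and $r^2$ generic matrices of rank one span $\R^{r\times r}$.
\end{itemize}

No neighborhood $\Nb_v$ is a clique. Suppose that one were. Since $\G$ is not complete, it has at least $r^2+2$ nodes. Every path through $v$ can bypass $v$, so $\G-v$ is $r^2$-connected. By minimality, $X$ vanishes on $\V\setminus\{v\}$ for all elements of $\F(\V)$, so this set is a clique. It shares at least $r$ nodes with the clique $\Nb_v\cup\{v\}$, and (F2) makes $\G$ complete, a contradiction. Since $|\Nb_v|\geq r^2$, it follows from (F3) that no $\Nb_v$ is flat either.

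\emph{Step 2: adding a node.} Let $v\notin S$, and put $T=\Nb_v\cap S$, $i=|T|$ and
\begin{align*}
\delta=\dim\F(S\cup\{v\})-\dim\F(S).
\end{align*}
We claim that
\begin{align}\label{eq:delta}
\delta\leq\begin{cases}
2(r-i)-1&\mbox{if } i<r,\\
-1&\mbox{if } i=r \mbox{ and } T \mbox{ is not a clique},\\
-2&\mbox{if } i>r \mbox{ and } T \mbox{ is not flat},\\
0&\mbox{otherwise.}
\end{cases}
\end{align}

If $i<r$, the $2i+1$ new equations are independent in the $2r$ new unknowns $(y_v,z_v)$. This gives the first case. If $i\geq r$, the new equations determine $(y_v,z_v)$. Then $-\delta\geq0$ is the codimension in $\F(S)$ of the elements that extend to $v$.

Let $i=r$ and suppose that $T$ is not a clique. Then the submatrix $X_{TT}$ is nonzero for some element of $\F(\V)$. Hence it is nonzero for an element of $\F(S)$ whose entries do not involve $a_v$ or $b_v$. Write $a_v=\sum_{w\in T}c_wa_w$ and $b_v=\sum_{w\in T}c'_wb_w$. If this element extended to $v$, then \eqref{eq:X} would give
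\begin{align*}
0=(e_v-c)^\top X(e_v-c')=c^\top X_{TT}\,c'.
\end{align*}
This is a nonzero bilinear relation between $a_v$ and $b_v$ with coefficients that involve neither, contrary to genericity. So $\delta\leq-1$.

Let $i>r$ and suppose that $T$ is not flat. Then some element of $\F(\V)$ has $y$ nonlinear in $b$ on $T$, or some element has $z$ nonlinear in $a$ on $T$. By the exchange symmetry, both occur. There are therefore dependencies $\sum_{w\in T}c_wb_w=0$ and $\sum_{w\in T}c'_wa_w=0$, with coefficients rational in the data at $T$, such that neither of the linear maps
\begin{align*}
\eta=\sum_{w\in T}c_wy_w,\qquad\eta'=\sum_{w\in T}c'_wz_w
\end{align*}
vanishes identically on $\F(\V)$. Every element of $\F(S)$ that extends to $v$ satisfies
\begin{align*}
a_v^\top\eta=\sum_{w\in T}c_wX_{vw}=0,\qquad b_v^\top\eta'=\sum_{w\in T}c'_wX_{wv}=0.
\end{align*}
The space $\F(S)$ has a basis that does not involve $a_v$, and $\eta\neq0$ for some basis element. By genericity, the first equation cuts out a hyperplane $\F'$ of $\F(S)$. This hyperplane contains the restrictions of all elements of $\F(\V)$, so $\eta'$ does not vanish on it. It also has a basis that does not involve $b_v$. By genericity again, the second equation cuts out a hyperplane of $\F'$. So $\delta\leq-2$, and \eqref{eq:delta} is proved.

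\emph{Step 3: averaging.} Add the nodes in uniformly random order, and let $\delta_v$ be the increment caused by $v$. Put $D=|\Nb_v|\geq r^2$. The number $i$ of earlier neighbors is uniform on $\{0,\dots,D\}$. Given $i$, the set $T$ is uniform among the $i$-subsets of $\Nb_v$.

Let $P_i$ be the fraction of these subsets that are not flat, so that $P_D=1$. If $i>r$, then by (F1) a non-flat set of size $i+1$ has at most one flat subset of size $i$. Hence $P_i\geq\frac{i}{i+1}P_{i+1}$, and so
\begin{align*}
P_i\geq i/D\qquad\mbox{for } r<i\leq D.
\end{align*}
Similarly, if $i\geq r$, a non-clique subset of $\Nb_v$ of size $i+1$ contains at most one clique of size $i$. Two such cliques, with $v$ added to each, would share $i$ nodes and contradict (F2). As $\Nb_v$ is not a clique, the same recursion shows that a fraction at least $r/D$ of its $r$-subsets are not cliques.

Since $\sum_{i=0}^{r-1}(2(r-i)-1)=r^2$, we obtain from \eqref{eq:delta} that
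\begin{align*}
(D+1)\,\mathbf E\,\delta_v\leq r^2-\frac rD-\frac2D\sum_{i=r+1}^Di=(D+1)\Big(\frac{r^2}{D}-1\Big)\leq0.
\end{align*}
Thus $\dim\F(\V)=\sum_v\mathbf E\,\delta_v\leq0$. But $\F(\V)\neq\{0\}$ in a counterexample. This contradiction completes the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\Gamma$ be the directed graph whose vertices are the cliques of $\G_k$, with two arcs $(v,w)$ and $(w,v)$ for each link $\{v,w\}$. A \emph{circulation} on $\Gamma$ assigns values to the arcs so that inflow equals outflow at each vertex. A circulation supported on a forest is zero.

Let $W\in\W$ and let $K$ be one of the cliques. The equations $WA^\top=0$ and $AW=0$ give
\begin{align*}
\sum_{v\in K}\sum_{w\in\V}A_vW_{vw}A_w^\top=0,\qquad\sum_{v\in K}\sum_{w\in\V}A_wW_{wv}A_v^\top=0.
\end{align*}
On subtracting, the terms with $w\in K$ cancel. Hence the matrices $A_vW_{vw}A_w^\top$ form a circulation on $\Gamma$. We will establish the following property.
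\begin{itemize}
\item[(P)] If $C_e\in\R^{p\times p}$ and the matrices $A_vC_eA_w^\top$, $e=(v,w)$, form a circulation, then all $C_e=0$.
\end{itemize}
Given (P), every $W\in\W$ is block-diagonal with respect to the cliques. Fix $\mu\neq0$, and let $z$ equal $A^\top\mu$ on one clique and zero elsewhere. Then $Wz=0$ for all $W\in\W$. The columns of $A$ at each clique span $\R^m$, so $z\notin\Rg$, and Theorem~\ref{thm:criterion} gives the result.

Property (P) is the injectivity of a linear map that depends polynomially on $A$. It therefore holds for generic $A$ as soon as it holds for one $A$. By padding with zero rows we may assume that $m=rp$. We specialize to coordinate vectors along forests, as in the theory of body-and-bar frameworks~\cite{Whi}. The forests come from the theorem of Nash-Williams~\cite{NW}: the edges of a loopless multigraph can be partitioned into $\kappa$ forests if every set of $t\geq2$ vertices spans at most $\kappa(t-1)$ edges.

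\emph{Case (i).} A set of $t$ vertices of $K_{k,k}$ spans at most $t^2/4$ edges. We have $t^2/4\leq(k+1)(t-1)/2$ at $t=2$ and $t=2k$, and by convexity in between. Hence the links split into $(k+1)/2=\binom r2$ forests. Label them by the pairs $\{i,j\}\subseteq\{1,\dots,r\}$. For a link $\{v,w\}$ in forest $\{i,j\}$, let $A_v$ and $A_w$ be the $i$th and $j$th groups of $p$ columns of $I_m$. The blocks $(i,j)$ and $(j,i)$ of the circulation then consist of the matrices $C_{(v,w)}$ and $C_{(w,v)}$, respectively, on this forest. Each is a circulation supported on a forest, so (P) holds.

\emph{Case (ii).} We first prove an auxiliary claim. Let $a_v,a'_v,c\in\R^r$ be generic, and fix an arc $e_0=(v_0,w_0)$. Suppose that the values $\omega_ea_va_w'^\top$ on the arcs $e=(v,w)$, with $\omega_0\,c\,a_{w_0}'^\top$ added on $e_0$, form a circulation. We claim that $\omega_0$ and all the scalars $\omega_e$ vanish.

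Again it suffices to find one choice of vectors for which this holds. Add a parallel copy of $e_0$ to $\Gamma$ to carry the extra term. A set of $t$ vertices now spans at most $t^2/2+1$ arcs. Since $k\geq3$, this is at most $(k+1)(t-1)$ at $t=2$ and $t=2k$, and hence in between. So the arcs split into $k+1=r^2$ forests. The two copies of $e_0$ lie in different forests. Label the forests by $\{1,\dots,r\}^2$ so that $e_0$ has label $(1,1)$ and its copy has label $(2,1)$. For an original arc $(v,w)$ with label $(i,j)$, let $a_v$ and $a'_w$ be the $i$th and $j$th unit vectors. This is consistent, since each node is the tail of at most one original arc and the head of at most one. Let $c$ be the second unit vector. Each entry of the circulation is now supported on one forest, and the claim follows.

Number the arcs of $\Gamma$ as $e_1,\dots,e_h$, where $h=2k^2$, and note that $p\geq2h+1$. Let the vectors $a_v^i$, $1\leq i\leq p$, and $c$ be generic in $\R^r$. Regard $A_v$ as a $p\times p$ array of vectors in $\R^r$, and put
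\begin{align*}
(A_v)_{ii}=a_v^i,\qquad(A_v)_{ji}=\varepsilon c_v^{ji}\quad(j\neq i).
\end{align*}
Here $c_v^{ji}=c$ if, for some $s\in\{1,\dots,h\}$, we have $j\equiv i+s\pmod p$ and $v$ is the tail of $e_s$. Otherwise $c_v^{ji}=0$. For $\varepsilon\neq0$, write the unknowns as $(C_e)_{ii}=\omega_e^{ii}$ and $(C_e)_{ji}=\varepsilon\omega_e^{ji}$ for $j\neq i$. Block $(j,i)$ of $A_vC_eA_w^\top$ with $j\neq i$, divided by $\varepsilon$, is
\begin{align}\label{eq:limit}
\omega_e^{ji}\,a_v^j(a_w^i)^\top+\omega_e^{ii}\,c_v^{ji}(a_w^i)^\top+\omega_e^{jj}\,a_v^j(c_w^{ij})^\top+O(\varepsilon).
\end{align}
The circulation equations for these blocks form a linear system in $\omega$ whose coefficients are polynomials in $\varepsilon$. It is enough to show that this system has only the zero solution at $\varepsilon=0$, since the same then holds for small $\varepsilon$.

Take $j\equiv i+s$ with $1\leq s\leq h$. Since $p-s>h$, the third term of \eqref{eq:limit} vanishes. The second term is present only on the arc $e_s$. The claim, with $a=a^j$ and $a'=a^i$, gives $\omega_{e_s}^{ii}=0$. This holds for all $i$ and $s$. So only the first term of \eqref{eq:limit} remains, in every off-diagonal block. The claim now gives $\omega_e^{ji}=0$ for all $j\neq i$ and all $e$. This proves (P).

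\subsection{Proof of Proposition~\ref{prop:rigid}}
Apply Theorem~\ref{thm:main} with $m=d+1$, and rescale the columns of $A$ as in the proof of Lemma~\ref{lem:scalar}. This gives a stress matrix of $\G[K_p]$ of rank $N-d-1$ at generic points. Since $N\geq d+2$, the first statement follows from (R1).

For the second statement, let $k=r^2-1$. Repeat the construction of $\G_k$, with $K_{k,k}$ replaced by a $k$-regular $k$-edge-connected graph on $s$ vertices. The result $\G$ is $k$-connected. In $\G[K_p]$, let each clique move as a rigid body, with $\binom m2$ degrees of freedom. Each of the $sk/2$ links imposes $p^2$ linear conditions. The infinitesimal motions thus form a space of dimension at least
\begin{align*}
s\binom m2-\frac{skp^2}{2}=\frac{sp(p-r)}{2}.
\end{align*}
For large $s$ this exceeds $\binom m2$, the dimension of the trivial motions. So $\G[K_p]$ is not infinitesimally rigid, and by (R2) it is not globally rigid.

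\begin{thebibliography}{99}
\bibitem{HSS} Y.~C. Ho, L.~Servi, and R.~Suri, ``A class of center-free resource allocation algorithms,'' \emph{Large Scale Systems}, vol.~1, pp.~51--62, 1980.

\bibitem{XB} L.~Xiao and S.~Boyd, ``Optimal scaling of a gradient method for distributed resource allocation,'' \emph{J. Optim. Theory Appl.}, vol.~129, pp.~469--488, 2006.

\bibitem{GSJ} E.~Ghadimi, I.~Shames, and M.~Johansson, ``Accelerated gradient methods for networked optimization,'' arXiv:1211.2132, 2012.

\bibitem{WMJ} X.~Wu, S.~Magn\'usson, and M.~Johansson, ``Distributed safe resource allocation using barrier functions,'' arXiv:2207.06009, 2022.

\bibitem{BSB} S.~Barbarossa, G.~Scutari, and T.~Battisti, ``Distributed signal subspace projection algorithms with maximum convergence rate for sensor networks with topological constraints,'' in \emph{Proc. IEEE ICASSP}, 2009.

\bibitem{RMBA} D.~Romero, S.~Mollaebrahim, B.~Beferull-Lozano, and C.~Asensio-Marco, ``Fast graph filters for decentralized subspace projection,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.

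\bibitem{LWCFH} Z.~Lin, L.~Wang, Z.~Chen, M.~Fu, and Z.~Han, ``Necessary and sufficient graphical conditions for affine formation control,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.

\bibitem{Vil} S.~Vill\'anyi, ``Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$,'' \emph{J. Combin. Theory Ser. B}, 2025; arXiv:2312.02028.

\bibitem{LY} L.~Lov\'asz and Y.~Yemini, ``On generic rigidity in the plane,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~3, pp.~91--98, 1982.

\bibitem{KLM} M.~Krivelevich, A.~Lew, and P.~Michaeli, ``Rigid partitions: from high connectivity to random graphs,'' arXiv:2311.14451, 2023.

\bibitem{JJV} B.~Jackson, T.~Jord\'an, and S.~Vill\'anyi, ``Rank contributions of vertices in rigidity matroids of clique covered graphs,'' arXiv:2607.26266, 2026.

\bibitem{Con} R.~Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol.~33, pp.~549--563, 2005.

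\bibitem{GHT} S.~J. Gortler, A.~D. Healy, and D.~P. Thurston, ``Characterizing generic global rigidity,'' \emph{Amer. J. Math.}, vol.~132, pp.~897--939, 2010.

\bibitem{AR} L.~Asimow and B.~Roth, ``The rigidity of graphs,'' \emph{Trans. Amer. Math. Soc.}, vol.~245, pp.~279--289, 1978.

\bibitem{SA} H.~Shugart and J.~M. Altschuler, ``Negative stepsizes make gradient-descent-ascent converge,'' preprint, 2025.

\bibitem{Pol} B.~T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, no.~5, pp.~1--17, 1964.

\bibitem{CG} R.~Connelly and S.~J. Gortler, ``Universal rigidity of complete bipartite graphs,'' \emph{Discrete Comput. Geom.}, vol.~57, 2017.

\bibitem{SC} A.~Singer and M.~Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, 2010.

\bibitem{GJJV} D.~Garamv\"olgyi, B.~Jackson, T.~Jord\'an, and S.~Vill\'anyi, ``Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs,'' preprint, 2025.

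\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd~ed. Springer, 1990.

\bibitem{Whi} W.~Whiteley, ``The union of matroids and the rigidity of frameworks,'' \emph{SIAM J. Discrete Math.}, vol.~1, pp.~237--255, 1988.

\bibitem{NW} C.~St.~J.~A. Nash-Williams, ``Decomposition of finite graphs into forests,'' \emph{J. London Math. Soc.}, vol.~39, p.~12, 1964.
\end{thebibliography}
\end{document}
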